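# THE SMOOTHED COMPLEXITY OF TWO-STAGE STOCHASTIC INTEGER PROGRAMS WITH FEW CONSTRAINTS PER SCENARIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic integer programs with $n$ first-stage variables whose costs are independent, with bounded support and bounded density. An adversary chooses all other data, including the number of scenarios. We assume relatively complete recourse, bounded coefficients, and a fixed number of constraints in the first stage and in each scenario. For first-stage variables of fixed range, a branch-and-cut version of Benders' method then finds an optimal solution in expected time $2^{O(n^{2/3})}$, up to a polynomial factor. For arbitrary finite ranges, a modified method achieves $2^{O(n^{2/3}\log n)}$ with high probability. Under the randomized gap exponential time hypothesis, no algorithm achieves $2^{o(n^{2/3})}$. For Gaussian costs and a first stage constrained only by bounds, the exponent improves from $2/3$ to $5/8$, which is exact for variable branching with linear programming bounds.

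**Key words.** Two-stage stochastic integer programs, Benders' decomposition, branch-and-cut, smoothed analysis

## 1. Introduction.

Zhang and Küçükyavuz [28] give decomposition algorithms for two-stage stochastic programs with general integer variables in both stages, where all second-stage data may depend on the scenario. Their guarantee is finite convergence, and its proof allows every first-stage solution to be visited. We ask whether decomposition is provably faster than enumeration, and how fast any method can be.

Consider the problem

$$z^*=\min\{c^\top x+Q(x):x\in X\},\qquad X=\{x\in\mathbb Z^n\cap[0,U]^n:Ax\le b\},\tag{1.1}$$

where $Q(x)=\sum_{\omega\in\Omega}p_\omega f(x,\omega)$, scenario $\omega$ has probability $p_\omega$, and

$$f(x,\omega)=\min\{g(\omega)^\top y:\ W(\omega)y\le r(\omega)-T(\omega)x,\ y\in Y(\omega)\}.\tag{1.2}$$

The matrix $A$ has $a$ rows, and $W(\omega)$ and $T(\omega)$ have $t$ rows. The set $Y(\omega)$ consists of the integer or mixed-integer points of a polyhedron $\bar Y(\omega)$. We use the following assumptions.

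**(A1)** All data other than $c$ are rational. The data $A$, $b$ and $U\ge1$ are integral, the entries of $A$ are at most $\Delta\ge 1$ in absolute value, and $X\ne\emptyset$.

**(A2)** $\Omega$ is finite, and $f(x,\omega)$ is finite for all $(x,\omega)\in X\times\Omega$.

**(A3)** The costs $c_j\in[-1,1]$ are drawn independently after all other data are fixed. For some $\phi\ge1$, we have $\mathbb P(c_j\in I)\le\phi/n$ for every closed interval $I$ of length $1/n$.

**(A4)** $Y(\omega)=\{y\in\mathbb Z^{n_2}:0\le y\le u(\omega)\}$ with integral or infinite bounds, and $\bar Y(\omega)$ is the corresponding box. The data $W(\omega)$, $T(\omega)$ and $r(\omega)$ are integral. The entries of $W(\omega)$, $T(\omega)$ and $g(\omega)$ are at most $\Delta$ in absolute value.

Assumption (A2) includes relatively complete recourse. Assumption (A3) follows the smoothed model of Beier and Vöcking [2]. It covers all densities on $[-1,1]$ bounded by $\phi$. It also covers discrete costs, such as the uniform distribution on $\{1/n,2/n,\dots,1\}$ with $\phi=2$. Statements about running time refer to rational costs. Assumption (A4) describes pure integer recourse with small coefficients, as in the test problems of [28]. It does not restrict $n_2$, $|\Omega|$, the probabilities or the right-hand sides.

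For fixed $a,t,\Delta,\phi$, our results are as follows. We suppress factors polynomial in the input length.

1. Under (A1)–(A4), a branch-and-cut decomposition algorithm takes expected time $2^{O(n^{2/3})}$ for fixed $U$, with any choice of branching variables. For arbitrary $U$, a modification takes time $2^{O(n^{2/3}\log n)}$ with high probability (Corollary 3.4).
2. Under the randomized gap exponential time hypothesis, no algorithm takes time $2^{o(n^{2/3})}$, even with one second-stage variable (Theorem 4.2). For branching with linear programming bounds, the lower bound is unconditional (Theorem 4.1).
3. If (A3) is replaced by Gaussian noise of fixed variance, $a=0$ and $U$ is fixed, then the search tree has $2^{O(n^{5/8})}$ nodes with probability at least $0.9$. Without additional cuts, this is tight (Theorems 5.1 and 5.2).

The first result follows from Theorem 3.3, which does not need (A4) and also covers mixed-integer recourse.

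**1.1. Literature Review.** Laporte and Louveaux [18] and Gade et al. [15] give finite decomposition algorithms for binary first stages. Zhang and Küçükyavuz [28] and Qi and Sen [22] treat general integer first stages. Van der Laan and Romeijnders [27] develop cuts for mixed-integer variables in both stages.

Parameterized algorithms for two-stage integer programs are given by Cslovjecsek et al. [6], Eisenbrand and Rothvoss [13], and Ligthart [19]. Their running-time bounds are at least exponential in $n$. Under the exponential time hypothesis this is unavoidable for worst-case costs, as we note in Section 4.

Smoothed analysis is due to Spielman and Teng [25]. The papers [2, 23] characterize polynomial smoothed complexity of integer programs by pseudopolynomial solvability. They do not determine the running time for strongly NP-hard classes such as ours.

Dey, Dubey and Molinaro [8] bound branch-and-bound trees by counting the points of a knapsack set defined by reduced costs. We use their idea in Lemma 3.1. Borst et al. [4, 5] extend it. In particular, [4] obtains trees of size $n^{O(h)}e^{O(\sqrt{n\Gamma})}$ for random programs with $n$ variables, $h$ rows and integrality gap $\Gamma$. The deterministic equivalent of (1.1) has $a+t|\Omega|$ rows, so a bound of this form gives nothing when there are many scenarios.

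Closest to our subject, Dey, Molinaro and Xu [9] prove a quasi-polynomial bound for branch-and-price on random two-stage binary packing programs, and they ask for probabilistic guarantees for Benders-type methods. Our model differs from theirs because our scenario data are adversarial. We know of no earlier $2^{o(n)}$ bound in this setting.

The main new step is Lemma 3.2. The possible slopes of Benders' cuts can fill an $n$-dimensional set. However, each slope is an average over scenarios, and averaging does not increase Gaussian width. A volume bound based on this width replaces the enumeration of dual solutions.

## 2. A Branch-and-Cut Based Decomposition Algorithm.

**2.1. The Relaxed Recourse Function.** Before $c$ is drawn, choose penalty vectors $\rho(\omega)\in\mathbb Q^t_+$ for which

$$\psi_\omega(s)=\min\{g(\omega)^\top y+\rho(\omega)^\top(W(\omega)y-s)^+:y\in\bar Y(\omega)\}$$

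is finite. The function $\psi_\omega$ is convex and $\|\rho(\omega)\|_2$-Lipschitz. Define

$$q(x)=\sum_{\omega\in\Omega}p_\omega\,\psi_\omega(r(\omega)-T(\omega)x).$$

Then $q\le Q$ on $X$. By linear programming duality, the inequality $\theta\ge q(x)$ is described by the Benders' cuts

$$\theta\ge\sum_{\omega\in\Omega}p_\omega\Big[\lambda_\omega^\top(T(\omega)x-r(\omega))+\min_{y\in\bar Y(\omega)}(g(\omega)+W(\omega)^\top\lambda_\omega)^\top y\Big]\tag{2.1}$$

with $0\le\lambda_\omega\le\rho(\omega)$. A most violated cut is found by solving one linear program per scenario.

The second stage enters our analysis only through two numbers $L\ge1$ and $\gamma\ge0$ satisfying

$$L\ge\sum_{\omega\in\Omega}p_\omega\|\rho(\omega)\|_2\max_j\|T_j(\omega)\|_2,\qquad \gamma\ge\max_{x\in X}\,(Q(x)-q(x)),\tag{2.2}$$

where $T_j(\omega)$ is column $j$ of $T(\omega)$. Note that $q$ is $L$-Lipschitz in the $\ell_1$-norm.

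**Example 1.** Suppose that shortages of $t$ resources are covered by batches of size $\beta$ at unit price, so that

$$f(x,\omega)=\sum_{i=1}^t\big\lceil (T(\omega)x-r(\omega))_i^+/\beta\big\rceil .$$

Suppose also that each column of $T(\omega)$ has at most three nonzero entries, each at most $\beta$ in absolute value. With all penalties equal to $1/\beta$, we may take $L=\sqrt{3t}$ and $\gamma=t$.

To bound $L$ and $\gamma$ under (A4), we use a standard consequence of Graver basis bounds.

**LEMMA 2.1.** *Let $M$ be an integer matrix with $h$ rows and entries at most $\Delta$ in absolute value, and let $s\in\mathbb Z^h$. Suppose that a box $B$, possibly unbounded, contains an integer solution of $Mv\le s$. Then every integer point $v\in B$ is within $\ell_1$-distance $(2h\Delta+1)^h\|(Mv-s)^+\|_1$ of such a solution.*

*Proof.* Let $v^0\in B$ be an integer solution. The vector $(v^0-v,\,Mv-Mv^0)$ lies in the kernel of $[M\ I]$, and its second block is the change in the slacks. By [12], it is a sum of integer kernel vectors that lie in its orthant and have $\ell_1$-norm at most $(2h\Delta+1)^h$.

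For each row that $v$ violates by $\delta>0$, select at most $\delta$ summands that together raise its slack by at least $\delta$. Add every selected summand once to $(v,s-Mv)$. Because the summands share an orthant, each variable and each slack stays between its values at $v$ and at $v^0$, and every violated row is repaired. □

**LEMMA 2.2.** *Under (A1), (A2) and (A4), set all penalties equal to $t!\,\Delta^t$. Then (2.2) holds with*

$$L=t\cdot t!\,\Delta^{t+1},\qquad\gamma=t\Delta+t^2\Delta^2(2t\Delta+1)^t.$$

*Proof.* The value of $L$ is immediate. Fix $x\in X$ and $\omega\in\Omega$. The linear relaxation of (1.2) has a finite optimum, since the integer program does and the data are rational. By Cramer's rule, the multipliers of an optimal basis are at most $t!\,\Delta^t$. Hence the penalty is exact, and $\psi_\omega(r(\omega)-T(\omega)x)$ is the value of the relaxation.

The basic solution has at most $t$ fractional components. Rounding them down costs at most $t\Delta$ and creates a total violation of at most $t^2\Delta$. By (A2) and Lemma 2.1, feasibility is restored at an additional cost of at most $t^2\Delta^2(2t\Delta+1)^t$. □

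**2.2. The Algorithm.** A node is a box $B\subseteq B_0:=[0,U]^n$ with integer bounds. Its lower bound is

$$LB(B)=\min\{c^\top x+q(x):x\in B,\ Ax\le b\},\tag{2.3}$$

computed with the cuts (2.1). Optionally, $LB(B)$ may be raised by any cuts valid for the node, such as the parametric Gomory cuts of [28].

**Algorithm 1: Best-bound decomposition**

```
List ← {B_0}, UB ← +∞;
while some box B in List has LB(B) < UB do
    Remove from List a box B with the smallest LB(B);
    if B is a single point x then
        Solve (1.2) for every ω ∈ Ω;
        if c'x + Q(x) < UB then store x and set UB ← c'x + Q(x);
    else
        Choose any j and any integer v such that the boxes
        B ∩ {x_j ≤ v} and B ∩ {x_j ≥ v+1} are nonempty;
        Compute their lower bounds and add them to List;
end
Return the stored solution.
```

This is a variant of Algorithm 3 in [28]. It selects nodes by best bound, branches only on $x$, generates optimality cuts at fractional points as well, and evaluates single points exactly. It returns an optimal solution for every $c$. Let $N$ be its number of iterations, so that the tree has at most $2N+1$ nodes.

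## 3. Subexponential Convergence.

We first move the first-stage constraints into the objective. Let $\mu=(1+L)(2a\Delta+1)^a$ and

$$F(x)=q(x)+\mu\|(Ax-b)^+\|_1.$$

The function $c^\top x+q(x)$ is $(1+L)$-Lipschitz in the $\ell_1$-norm. Lemma 2.1 and (2.2) therefore give

$$z^*\le c^\top x+F(x)+\gamma\qquad\text{for all }x\in B_0\cap\mathbb Z^n.\tag{3.1}$$

If $a=0$, then $F=q$, and (3.1) holds for every $c\in\mathbb R^n$.

Define a seminorm and a symmetric compact convex set by

$$\|v\|_*=\sum_{\omega\in\Omega}p_\omega\|\rho(\omega)\|_2\|T(\omega)v\|_2+\mu\|Av\|_1,\qquad D=\{w:w^\top v\le\|v\|_*\ \text{for all }v\}.$$

We have $F(x+v)-F(x)\le\|v\|_*$, so $D$ contains every subgradient of $F$. The set $D$ does not depend on $c$.

Let $\hat L=L+\mu a\Delta$, which is at most $L$ times a constant depending on $a$ and $\Delta$. Suppose that $\xi$ has independent components with mean zero and variance at most one, and that it vanishes outside an index set $S$. For any matrix $M$ with columns $M_j$, we have $\mathbb E\|M\xi\|_2^2\le\sum_{j\in S}\|M_j\|_2^2$. Applying this to each $T(\omega)$ and each row of $A$ gives

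$$\mathbb E\|\xi\|_*\le\hat L\sqrt{|S|}.\tag{3.2}$$

We use (3.2) both for rounding and for the width of $D$.

**LEMMA 3.1.** *Let $w\in\mathbb R^n$ and $d=c+w$. Suppose that $x^*$ minimizes $d^\top x$ over $B_0$, and that*

$$F(x)\ge F(x^*)+w^\top(x-x^*)-1\qquad\text{for all }x\in B_0.\tag{3.3}$$

*Let $k_0=|\{j:d_j=0\}|$, $\Gamma=\gamma+1+\hat L\sqrt{k_0}$, and*

$$K=\Big\{x\in B_0\cap\mathbb Z^n:\sum_{j=1}^n|d_j|\,|x_j-x_j^*|\le\Gamma\Big\}.$$

*Then $K$ contains every optimal solution of (1.1), and $N\le(nU+1)|K|$.*

*Proof.* If $d_j\ne0$, then $x_j^*\in\{0,U\}$. Moreover, $d^\top(x-x^*)=\sum_j|d_j||x_j-x_j^*|$ on $B_0$.

Round the at most $k_0$ fractional components of $x^*$ independently to neighboring integers, preserving their means. Taking expectations in (3.1) and using (3.2), we obtain

$$z^*\le c^\top x^*+F(x^*)+\hat L\sqrt{k_0}+\gamma.$$

With (3.3), this shows that every $x\in B_0$ with $Ax\le b$ and $c^\top x+q(x)\le z^*$ satisfies $d^\top(x-x^*)\le\Gamma$. In particular, optimal solutions belong to $K$.

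At each iteration, either an optimal solution lies in a listed box or $UB=z^*$. In both cases the selected box $B$ has $LB(B)\le z^*$. Hence the minimum of $d^\top(x-x^*)$ over $B$ is at most $\Gamma$. This minimum is attained at a vertex, so $B$ meets $K$. Boxes at the same depth are disjoint, and the depth is at most $nU$. □

The next lemma shows that, with high probability, no choice of multipliers makes many reduced costs small.

**LEMMA 3.2.** *Suppose that (A3) holds. Let $1\le i\le n$ and $\tau\ge0$. The probability that some $w\in D$ satisfies $|c_j+w_j|\le\tau$ for at least $i$ indices $j$ is at most*

$$\left[\frac{15\phi n}{i}\Big(\tau+\frac{2\hat L}{\sqrt i}\Big)\right]^i.$$

*Proof.* Add to each $c_j$ an independent uniform variable on $[-1/(2n),1/(2n)]$. By (A3), the resulting variables $c_j'$ are independent and have densities at most $\phi$.

Fix a set $S$ of $i$ indices, and let $D_S$ be the projection of $D$ onto these coordinates. If some $w\in D$ satisfies $|c_j+w_j|\le\tau$ for all $j\in S$, then $c'_S$ lies in the convex body

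$$E=D_S+[-\tau',\tau']^S,\qquad\tau'=\tau+1/(2n).$$

This event has probability at most $\phi^i\operatorname{vol}(E)$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^S$. By (3.2),

$$\mathbb E\max_{v\in E}\xi^\top v\le\hat L\sqrt i+i\tau'\le i\big(\tau+2\hat L/\sqrt i\big).$$

Urysohn's inequality [24] states that

$$\Big(\frac{\operatorname{vol}(E)}{V_i}\Big)^{1/i}\le\frac{\mathbb E\max_{v\in E}\xi^\top v}{\mathbb E\|\xi\|_2},$$

where $V_i\le(2\pi e/i)^{i/2}$ is the volume of the Euclidean unit ball. Since $\mathbb E\|\xi\|_2\ge\mathbb E\|\xi\|_1/\sqrt i=\sqrt{2i/\pi}$, we get

$$\operatorname{vol}(E)^{1/i}\le\pi\sqrt e\,\big(\tau+2\hat L/\sqrt i\big).$$

There are at most $(en/i)^i$ choices of $S$, and $\pi e^{3/2}<15$. □

**THEOREM 3.3.** *Suppose that (A1)–(A3) and (2.2) hold. There is a constant $C$, depending only on $a$ and $\Delta$, with the following property. For every $\epsilon\in(0,1/2]$ and every integer*

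$$k\ge C\left[(\phi nL/\epsilon)^{2/3}+(\phi n\gamma/\epsilon)^{1/2}\right],\tag{3.4}$$

*Algorithm 1 satisfies, with probability at least $1-2\epsilon^k$,*

$$N\le(nU+1)\,\big(e(U+1)\big)^k.$$

*In particular, $\mathbb E N\le2^{O(n^{2/3})}$ for fixed $a,\Delta,\phi,L,\gamma$ and $U$. These bounds hold for any number of scenarios, any branching choices and any optional cuts.*

*Proof.* Let $\alpha=\epsilon/(30\phi n)$. For sufficiently large $C$, condition (3.4) implies

$$\frac{30\phi n\hat L}{k^{3/2}}\le\frac\epsilon2,\qquad\frac{\gamma+2\hat L\sqrt k}{\alpha}\le\frac{k^2}{9}.\tag{3.5}$$

For $k\le i\le n$, Lemma 3.2 with $\tau=\alpha i$ gives probability at most $\epsilon^i$. Thus the following event has probability at least $1-2\epsilon^k$: for all $w\in D$ and all $k\le i\le n$, the $i$th smallest of the numbers $|c_j+w_j|$ exceeds $\alpha i$. Assume that this event occurs.

Let $x^*$ minimize $c^\top x+F(x)$ over $B_0$. By convex optimality, some $w\in\partial F(x^*)\subseteq D$ satisfies the hypotheses of Lemma 3.1. Renumber the variables so that $|d_1|\le\dots\le|d_n|$. Then $k_0<k$ and $\Gamma\le\gamma+2\hat L\sqrt k$.

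For $x\in K$ and $i\ge k$, the value $x_i$ is determined by the integer $v_i=|x_i-x_i^*|$. By (3.5), these integers satisfy $\sum_{i\ge k}iv_i\le k^2/9$. For every $\beta>0$, the number of such sequences is at most

$$e^{\beta k^2/9}\prod_{i\ge1}(1-e^{-\beta i})^{-1}\le\exp\Big(\frac{\beta k^2}{9}+\frac{\pi^2}{6\beta}\Big),$$

where we used

$$\int_0^\infty-\ln(1-e^{-\beta s})\,ds=\frac{\pi^2}{6\beta}.\tag{3.6}$$

With $\beta=3/k$, this number is at most $e^k$. The remaining variables take at most $(U+1)^k$ values jointly. Lemma 3.1 now gives the first claim.

For the expectation, let $R=e(U+1)$ and $\epsilon=1/(2R)$, and let $k_1$ be the least integer satisfying (3.4). Then

$$\frac{\mathbb E N}{nU+1}\le R^{k_1}+\sum_{k\ge k_1}2R^{k+1}(2R)^{-k}\le3R^{k_1}.\qquad\square$$

**Example 1.** *(Continued).* For fixed $a,\Delta,\phi,U$ and $t\le n$, the proof gives $\mathbb E N\le2^{O(n^{2/3}t^{1/3})}$. This is subexponential whenever $t=o(n)$, regardless of the batch size.

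**COROLLARY 3.4.** *Suppose that (A1)–(A4) hold with fixed $a,t,\Delta,\phi$, and let $\ell$ be the input length.*

*(i) For fixed $U$, Algorithm 1 without optional cuts runs in expected time $2^{O(n^{2/3})}\ell^{O(1)}$.*

*(ii) For arbitrary $U$, there is an algorithm that always returns an optimal solution. With probability $1-2^{-\Omega(n^{2/3})}$ over $c$, its running time, averaged over its own random choices, is $2^{O(n^{2/3}\log n)}\ell^{O(1)}$.*

*Proof.* By Lemma 2.2, $L$ and $\gamma$ are constants. Problem (2.3) is solvable in polynomial time by separating the cuts (2.1); see [16]. Integer programs with a fixed number of rows, bounded matrix entries and arbitrary variable bounds are solvable in polynomial time [14]. This proves (i).

For (ii), take $\epsilon=1/2$ and the least $k$ satisfying (3.4). Compute $x^*$ and $w$ from primal and dual solutions of the linear program $\min_{x\in B_0}(c^\top x+F(x))$. Enumerate the projections of the points of $K$ onto the coordinates $i\ge k$. On the event in the proof of Theorem 3.3, there are at most $e^k$ projections. Each leaves a problem with fewer than $k$ first-stage variables.

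We solve each such problem by guessing residues, as in [6, 13, 19]. By [19, Theorem 1], there is an integer $M=M(t,\Delta)$ such that the value function of (1.2), as a function of the right-hand side, agrees with a convex function on each coset of $M\mathbb Z^t$. Enumerate the at most $M^k$ residues of the free variables. Write $x=x^0+Mz$, where $z$ is supported on these variables, and let

$$P_\omega=\operatorname{conv}\{(z,\theta):z\text{ integral},\ x^0+Mz\in B_0,\ \theta\ge f(x^0+Mz,\omega)\}.$$

By convexity on cosets, an integral $z$ with $x^0+Mz\in B_0$ satisfies $(z,\theta)\in P_\omega$ exactly when $\theta\ge f(x^0+Mz,\omega)$.

Linear optimization over $P_\omega$ is an integer program with $t$ rows and matrix entries at most $M\Delta$, so it takes polynomial time. By the equivalence of optimization and separation [16], we can separate in polynomial time over $P_\omega$, and hence over

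$$\Big\{z:\ Ax\le b,\ \ c^\top x+\sum_\omega p_\omega\theta_\omega\le\zeta\ \text{ for some }\theta\text{ with }(z,\theta_\omega)\in P_\omega\text{ for all }\omega\Big\}.$$

Integer feasibility for a bounded convex set of dimension at most $k$, given by a separation oracle, takes expected time $2^{O(k\log k)}$ times a polynomial [7]. Binary search on $\zeta$ completes the algorithm. □

## 4. Matching Lower Bounds.

In this section $U=1$, $a=0$, and the costs are independent and uniform on $\{1/n,\dots,1\}$. We use two constructions.

The first makes the expected recourse comparable to a Euclidean norm. One can construct in polynomial time a list of sign vectors $\xi(\omega)\in\{-1,1\}^h$ whose components are four-wise independent and unbiased when $\omega$ is uniform [1]. Given an affine map $v(x)\in\mathbb R^h$ with integer coefficients, set

$$f(x,\omega)=\min\{y\in\mathbb Z_+:\ y\ge\xi(\omega)^\top v(x),\ y\ge-\xi(\omega)^\top v(x)\}.\tag{4.1}$$

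With unit penalties, $q(x)=\mathbb E|\xi^\top v(x)|$. This is the value of the linear relaxation, and it equals $Q(x)$ at integer points. The variable $Z=\xi^\top v$ has $\mathbb EZ^2=\|v\|_2^2$ and $\mathbb EZ^4\le3\|v\|_2^4$. The fourth moment inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, see [3], gives

$$\|v(x)\|_2/\sqrt3\le q(x)\le\|v(x)\|_2.\tag{4.2}$$

The second construction makes the random costs small. Choose $k$ disjoint groups of $\lfloor n/k\rfloor$ variables, and let $z_i(x)$ be the sum of the variables in group $i$. The least cost in a group has expectation at most $1/(\lfloor n/k\rfloor+1)+1/n\le2k/n$.

For $z\in\{0,1\}^k$, let $x(z)$ assign $z_i$ to the cheapest variable in group $i$, and zero to all other variables. By Markov's inequality, with probability at least $0.9$,

$$c^\top x(z)\le20k^2/n\qquad\text{for all }z\in\{0,1\}^k.\tag{4.3}$$

The recourse scale $\sqrt k$ dominates this cost up to $k$ of order $n^{2/3}$.

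**THEOREM 4.1.** *Let $1\le\Lambda\le\sqrt n$ be an integer such that $k=\lfloor(\Lambda n/300)^{2/3}\rfloor\ge1$. There is an instance with $t=2$, $L=4\Lambda$ and $\gamma=0$ that has the following property with probability at least $0.9$. Every branch-and-bound tree that proves optimality with linear programming bounds has at least $e^{k/8}$ leaves, even if it branches on arbitrary linear disjunctions in $x$.*

*Proof.* Use (4.1) with $v_i(x)=2z_i(x)-1$, and multiply the second-stage cost and the penalties by $\Lambda$. Each $v_i$ is odd at integer points, so $z^*\ge\Lambda\sqrt{k/3}$. The leaves of the tree are convex sets that cover $X$, and $c^\top x+q(x)\ge z^*$ holds on each of them.

Assume (4.3). Suppose that a leaf contains $x(z)$ for all $z$ in a nonempty set $\mathcal Z\subseteq\{0,1\}^k$, and let $\bar z$ be the average of $\mathcal Z$. The leaf contains the average of these points, so

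$$\Lambda\sqrt{k/3}\le20k^2/n+\Lambda\|2\bar z-\mathbf 1\|_2\le\Lambda\sqrt k/15+\Lambda\|2\bar z-\mathbf 1\|_2.$$

Hence $\|2\bar z-\mathbf 1\|_2^2\ge k/4$. The binary entropy function satisfies $H(p)\le\ln2-(2p-1)^2/2$. By subadditivity of entropy,

$$\ln|\mathcal Z|\le\sum_{i=1}^kH(\bar z_i)\le k\ln2-k/8.$$

At least $e^{k/8}$ leaves are therefore needed to cover the $2^k$ points $x(z)$. □

Thus the term $(nL)^{2/3}$ in Theorem 3.3 is of the right order in both $n$ and $L$.

To treat all algorithms, consider 3-CNF formulas with $s$ clauses in which each variable occurs at most $d$ times, where $d$ is a suitable absolute constant. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta s$ clauses. We use two hypotheses, both against randomized algorithms.

- The gap exponential time hypothesis (Gap-ETH) [11, 20] implies that, for some $\delta>0$, the gap problem cannot be solved in time $2^{o(s)}$.
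- The exponential time hypothesis (ETH), with sparsification [17] and the quasi-linear PCP theorem [10], implies that, for some $\delta>0$, it cannot be solved in time $2^{O(s^{1-\eta})}$ for any $\eta>0$.

In both cases, bounded occurrence follows from the linear-size reduction in [21].

**THEOREM 4.2.** *There is an absolute constant $\Delta$ for which the following holds. Consider the instances satisfying (A1)–(A4) with $U=1$, $a=0$, $t=2$, $n_2=1$ and costs uniform on $\{1/n,\dots,1\}$. Under Gap-ETH, no algorithm solves every such instance with probability at least $1/2$ within time $2^{o(n^{2/3})}\ell^{O(1)}$. Under ETH, none does so within time $2^{O(n^{2/3-\eta})}\ell^{O(1)}$ for any $\eta>0$.*

*Proof.* Given a formula, introduce an unknown $z_l$ for each literal $l$ and two unknowns $z'_C,z''_C$ for each clause $C$. There are $k\le8s$ unknowns. Consider the equations

$$z_u+z_{\neg u}=1\ \text{ for each variable }u,\qquad\sum_{l\in C}z_l-z'_C-z''_C=1\ \text{ for each clause }C.$$

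If the formula is satisfiable, these equations have a binary solution.

Conversely, given $z\in\mathbb Z^k_+$, declare $u$ true when $z_u\ge1$. A clause is satisfied whenever its own equation and the equations of its variables hold. For a negative instance of the gap problem, every $z\in\mathbb Z_+^k$ therefore violates at least $\delta s/d\ge\delta k/(8d)$ equations.

Let $\alpha=\sqrt{\delta/(24d)}$ and $n=\lceil40k^{3/2}/\alpha\rceil$. Represent the unknowns by the group sums $z_i(x)$, and let $v(x)$ in (4.1) be the vector of residuals of the equations. The instance has size polynomial in $s$ and satisfies (A4) with $\Delta=d+1$.

For a negative instance, (4.2) shows that every solution costs at least $\alpha\sqrt k$. For a satisfiable formula, (4.3) gives $z^*\le\alpha\sqrt k/2$ with probability at least $0.9$.

Draw $c$, run the assumed algorithm up to its time bound, and accept if it returns a solution of cost less than $\alpha\sqrt k$. Negative instances are never accepted. Satisfiable formulas are accepted with probability at least $0.4$, which repetition amplifies. Since $n^{2/3}=O(s)$, both claims follow. □

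With $c=0$ and groups of size one, the same construction has $z^*=0$ exactly when the formula is satisfiable. Under ETH, worst-case costs therefore rule out time $2^{o(n)}$, so the randomness in Corollary 3.4 is necessary.

## 5. Gaussian Costs.

The instances of Section 4 use the jump of the uniform density at zero. A smooth density leads to a smaller exponent. In this section $a=0$, so $F=q$ and $\hat L=L$.

**THEOREM 5.1.** *Suppose that (A1), (A2) and (2.2) hold with $a=0$. Let $c=\bar c+\sigma\xi$, where $\bar c\in\mathbb R^n$ is arbitrary, $\sigma>0$, and $\xi$ is a standard Gaussian vector drawn after all other data are fixed. With $\kappa=L\sqrt n/\sigma$,*

$$\mathbb E\ln N\le\ln(nU+1)+\kappa\ln(U+1)+3\sqrt{n(\gamma+1+L\sqrt\kappa)/\sigma}.$$

*In particular, for fixed $\sigma,L,\gamma,U$, we have $N\le2^{O(n^{5/8})}$ with probability at least $0.9$.*

*Proof.* Convolving $q$ with a smooth probability density of small support gives a smooth convex function $\tilde q$ with $|\tilde q-q|\le1/2$ and all gradients in $D$. Let $x^*$ minimize $c^\top x+\tilde q(x)$ over $B_0$, and let $w=\nabla\tilde q(x^*)$. The hypotheses of Lemma 3.1 hold.

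Fix $j$, and condition on all costs other than $c_j$. For $s\in\mathbb R$, let

$$V(s)=\min\Big\{\tilde q(x)+\sum_{i\ne j}c_ix_i:\ x_j=s,\ 0\le x_i\le U\text{ for }i\ne j\Big\}.$$

The function $V$ is convex. Freezing the other coordinates at a minimizer gives a smooth upper bound on $V$ that is tight at $s$. Hence $V$ is differentiable, and $w_j=V'(x_j^*)$.

Since $x_j^*$ minimizes $c_js+V(s)$ on $[0,U]$, the number $w_j$ is the projection of $-c_j$ onto the interval $I=[V'(0),V'(U)]$. This interval does not depend on $c_j$. Two facts follow.

First, $|d_j|$ is the distance from $-c_j$ to $I$. On $(0,\infty)$, it therefore has density at most $2/(\sigma\sqrt{2\pi})\le1/\sigma$.

Second, $w_j$ is a Lipschitz function of $c_j$. Almost everywhere, its derivative is $-1$ where $d_j=0$ and zero elsewhere. Gaussian integration by parts, as in Stein's risk estimate [26], gives $\sigma\,\mathbb P(d_j=0)=-\mathbb E[\xi_jw_j]$. Summing over $j$ and using $w\in D$ and (3.2), we obtain

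$$\sigma\,\mathbb Ek_0=-\mathbb E[\xi^\top w]\le\mathbb E\|\xi\|_*\le L\sqrt n.$$

Thus $\mathbb Ek_0\le\kappa$ and $\mathbb E\Gamma\le\gamma+1+L\sqrt\kappa$.

For every $\beta>0$,

$$|K|\le(U+1)^{k_0}\,e^{\beta\Gamma}\prod_{j:\,d_j\ne0}\big(1-e^{-\beta|d_j|}\big)^{-1}.$$

The density bound and (3.6) now give

$$\mathbb E\ln|K|\le\kappa\ln(U+1)+\beta(\gamma+1+L\sqrt\kappa)+\frac{\pi^2n}{6\beta\sigma}.$$

Minimize over $\beta$ and apply Lemma 3.1. The last claim follows from Markov's inequality. □

**THEOREM 5.2.** *Let $c$ be a standard Gaussian vector. For infinitely many $n$, there is an instance with $U=1$, $a=0$, $t=2$, $L=4$ and $\gamma=0$ on which, with probability at least $0.9$, Algorithm 1 without optional cuts needs $2^{\Omega(n^{5/8})}$ iterations for all branching choices.*

*Proof.* Divide $n=ks$ variables into $k$ groups of even size $s$. Use (4.1) with $v_i(x)=2z_i(x)-s-1$, and let $h=\lfloor k^{1/4}\rfloor$.

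Rank the variables of each group by cost. Call those of ranks $s/2-h+1,\dots,s/2+h$ the *middle* variables. In group $i$, let $\eta_i$ be the cost of rank $s/2$, and let $\delta_i$ be the difference between the largest and smallest middle costs. For $h\le s/4$, there is an absolute constant $C_0\ge 1$ such that

$$\mathbb E\eta_i^2\le C_0/s,\qquad\mathbb E\delta_i\le C_0h/s.$$

These bounds follow from the moments of uniform order statistics. Indeed, the Gaussian quantile function is Lipschitz on $[1/8,7/8]$, and the middle uniform order statistics leave this interval with probability $e^{-\Omega(s)}$.

Take $s=8000\lceil C_0\rceil k$. By Markov's inequality, with probability at least $0.9$,

$$\|\eta\|_2\le\frac1{20},\qquad(h+1)\sum_i\delta_i\le\frac{\sqrt k}5.\tag{5.1}$$

Assume (5.1), and let $x^0$ select the $s/2$ cheapest variables in each group.

For binary $x$, each $v_i(x)$ is odd. Hence $\|v(x)\|_2\ge\sqrt k$ and $|z_i(x)-s/2|\le|v_i(x)|$. Moreover, $(c_j-\eta_i)(x_j-x_j^0)\ge0$ for every $j$ in group $i$, so

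$$c^\top(x-x^0)\ge\sum_i\eta_i(z_i(x)-s/2)\ge-\|v(x)\|_2/20.$$

By (4.2), it follows that

$$z^*\ge c^\top x^0+\sqrt k/2.\tag{5.2}$$

In each group, pair the $h$ lower middle variables with the $h$ upper ones. Let $\mathcal F$ be the set of $2^{kh}$ points obtained from $x^0$ by exchanging the values within any set of pairs. Each $x\in\mathcal F$ satisfies $c^\top(x-x^0)\le h\sum_i\delta_i$.

Consider a leaf $B$ that contains some $x\in\mathcal F$. Call a group *open* if $B$ leaves both variables of one of its pairs free, and let $k'$ be the number of other groups. In each open group, raise the zero variable of one such pair to $1/2$. The new point lies in $B$. It has $v_i=0$ in open groups and $v_i=-1$ elsewhere. By (4.2) and (5.1),

$$LB(B)\le c^\top x^0+h\sum_i\delta_i+\frac12\sum_i(|\eta_i|+\delta_i)+\sqrt{k'}\le c^\top x^0+\frac{\sqrt k}{4}+\sqrt{k'}.$$

Since $q=Q$ at integer points, every leaf satisfies $LB(B)\ge z^*$. By (5.2), $k'\ge k/16$.

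In a group that is not open, $B$ fixes a variable of every pair. Thus $B$ contains at most a fraction $2^{-kh/16}$ of $\mathcal F$, and the tree has at least $2^{kh/16}$ leaves. Finally, $k=\Theta(\sqrt n)$ gives $kh=\Theta(n^{5/8})$. □

## 6. Conclusion.

We considered two-stage stochastic integer programs with relatively complete recourse, bounded coefficients, and a fixed number of constraints in the first stage and in each scenario. For first-stage variables of fixed range, randomness in the first-stage costs alone reduces the exponent of the running time from $n$ to $n^{2/3}$. A Benders-type branch-and-cut method attains this bound for any number of scenarios. Under Gap-ETH, no algorithm improves the order of the exponent.

Two questions remain open. Our analysis permits Gomory cuts but does not use them, so it gives no bound for the pure cutting plane algorithm of [28]. For Gaussian costs, our lower bound covers only variable branching with linear programming bounds, and cuts or other methods might improve the exponent $5/8$.

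## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, Journal of Algorithms, 7 (1986), pp. 567–583.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing, 35 (2006), pp. 855–881.

[3] B. Berger, *The fourth moment method*, SIAM Journal on Computing, 26 (1997), pp. 1188–1207.

[4] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, *On the integrality gap of binary integer programs with Gaussian data*, arXiv:2012.08346.

[5] S. Borst, D. Dadush, and D. Mikulincer, *Integrality gaps for random integer programs via discrepancy*, arXiv:2203.11863.

[6] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak, *Parameterized algorithms for block-structured integer programs with large entries*, TheoretiCS, (2025).

[7] D. Dadush, C. Peikert, and S. Vempala, *Enumerative lattice algorithms in any norm via M-ellipsoid coverings*, in Proceedings of FOCS, 2011.

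[8] S. S. Dey, Y. Dubey, and M. Molinaro, *Branch-and-bound solves random binary IPs in polytime*, in Proceedings of SODA, 2021.

[9] S. S. Dey, M. Molinaro, and J. Xu, *Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs*, arXiv:2604.23383.

[10] I. Dinur, *The PCP theorem by gap amplification*, Journal of the ACM, 54 (2007).

[11] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

[12] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein, *Faster algorithms for integer programs with block structure*, in Proceedings of ICALP, 2018.

[13] F. Eisenbrand and T. Rothvoss, *A parameterized linear formulation of the integer hull*, in Proceedings of SODA, 2026.

[14] F. Eisenbrand and R. Weismantel, *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, ACM Transactions on Algorithms, 16 (2020).

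[15] D. Gade, S. Küçükyavuz, and S. Sen, *Decomposition algorithms with parametric Gomory cuts for two-stage stochastic integer programs*, Mathematical Programming, 144 (2014), pp. 39–64.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[17] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences, 63 (2001), pp. 512–530.

[18] G. Laporte and F. V. Louveaux, *The integer L-shaped method for stochastic integer programs with complete recourse*, Operations Research Letters, 13 (1993), pp. 133–142.

[19] K. Ligthart, *Value functions of separable convex integer programs are periodically convex*, arXiv:2606.30330.

[20] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in Proceedings of ICALP, 2017.

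[21] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences, 43 (1991), pp. 425–440.

[22] Y. Qi and S. Sen, *The ancestral Benders' cutting plane algorithm with multi-term disjunctions for mixed-integer recourse decisions in stochastic programming*, Mathematical Programming, 161 (2017), pp. 193–235.

[23] H. Röglin and B. Vöcking, *Smoothed analysis of integer programming*, Mathematical Programming, 110 (2007), pp. 21–56.

[24] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[25] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, Journal of the ACM, 51 (2004), pp. 385–463.

[26] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Annals of Statistics, 9 (1981), pp. 1135–1151.

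[27] N. van der Laan and W. Romeijnders, *A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models*, Operations Research, 72 (2024).

[28] M. Zhang and S. Küçükyavuz, *Finitely convergent decomposition algorithms for two-stage stochastic pure integer programs*, SIAM Journal on Optimization, 24 (2014), pp. 1933–1951.
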